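# The Order of Learning under Feedback Alignment: Deep Linear Networks Follow a Randomized SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order in which Feedback Alignment (FA) learns in deep linear networks. Earlier analyses of this question assumed that the feedback is aligned with the data. For arbitrary data and feedback, we prove that FA from zero initialization learns the well-separated singular components of the feedback matrix times the target, largest first. For Gaussian feedback and large depth, we identify the whole trajectory from every small initialization. Up to a small mean-square error, the network at time $t$ equals the randomized SVD of the least-squares solution, with rank $h(1-t^{-2/(L-1)})$, where $h$ is the width and $L$ the depth. The required depth depends on the dimensions only through the ratio of width to output dimension. Consequently, in $d$-dimensional regression with a rank-$r$ signal, optimally stopped FA has error of order $\sqrt{rd}$ in noise units. Orthogonal feedback attains the optimal order $r$, and unregularized least squares has order $d$.

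## 1 Introduction

Backpropagation sends the error through the transposes of the forward weights, which is hard to reconcile with biology. Feedback Alignment (Lillicrap et al., 2016) uses fixed random matrices $B_\ell$ instead. For a linear network $\hat y=W_L\cdots W_1x$ with square loss, the FA flow is

$$
\dot W_\ell=M_\ell\,(\Sigma_{xy}-W_L\cdots W_1\Sigma_{xx})\,(W_{\ell-1}\cdots W_1)^\top,\qquad M_\ell=B_\ell\cdots B_{L-1},\quad M_L=I. \tag{1}
$$

Here $L\ge2$, $\Sigma_{xx}=\mathbb E[xx^\top]\succ0$ and $\Sigma_{xy}=\mathbb E[yx^\top]$. The sizes are $W_\ell\in\mathbb R^{h_\ell\times h_{\ell-1}}$ and $B_\ell\in\mathbb R^{h_\ell\times h_{\ell+1}}$, with $h_0=d$ and $h_L=o$.

Gradient descent from small weights learns the principal components of the data one at a time, so that stopping early filters out noise. We ask what takes the place of this behavior when the feedback is random, and how much of its statistical benefit survives.

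**Related and previous work.** Incremental learning under gradient descent was studied by Saxe et al. (2014), Gidel et al. (2019) and Gissin et al. (2020). Girotti, Mitliagkas and Gidel (2021) raised the question for FA. They chose feedback that shares singular vectors with the data, which splits (1) into scalar equations. They found evidence of the usual order for one initialization and a reversed order, called anti-regularization, for another. Their reversed trajectories start next to an unstable global minimizer. Safaai et al. (2026) also compute learning times in an aligned model. With Gaussian feedback the equations do not split, and these analyses do not apply.

Convergence and conservation laws for FA are treated by Lillicrap et al. (2016), Baldi et al. (2018), Song et al. (2021) and Robertson and Koyejo (2023). Refinetti et al. (2021) study the alignment of the weights. Boeshertz et al. (2026) observe experimentally that FA updates collapse to low rank in deep networks. Haas et al. (2026) relate products of random matrices to spectral separation under gradient descent.

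The closest result to ours is due to Garg and Vempala (2022). They showed that the *stationary points* of two-layer FA with a narrow hidden layer are fits on a random sketch of the target; see also Hanut and Kadmon (2025). Our Gaussian networks have no bottleneck, and their feedback has full rank. Sketches of increasing rank appear there as transient states, and our task is to prove that the flow visits them and to find when. To our knowledge, no earlier work describes this trajectory.

**Our contributions.**

- For any depth, widths, data and feedback, we prove an explicit inequality that locates the plateaus of FA (Section 3).
- For Gaussian feedback, we prove that deep FA follows the randomized SVD of Halko et al. (2011), uniformly in time and dimension. This is our main result (Section 4). It extends to the discrete algorithm (Section 5).
- We determine, up to absolute constants, the best error that early stopping can reach in a low-rank regression model (Section 6).

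## 2 Warm-up: orthogonal feedback

Define

$$
T=\Sigma_{xy}\Sigma_{xx}^{-1/2},\qquad H_\ell=W_\ell\cdots W_1\Sigma_{xx}^{1/2},\qquad P=H_L,\qquad E=T-P .
$$

Thus $T$ is the least-squares solution and $P$ is the network, both in whitened coordinates. The excess loss is $\frac12\|E\|_F^2$, and (1) becomes

$$
\dot W_\ell=M_\ell EH_{\ell-1}^\top. \tag{2}
$$

We write $\|\cdot\|$ for the operator norm and $T^+$ for the pseudoinverse. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros. Throughout, we assume

$$
\|T\|\le1,\qquad \|\Sigma_{xx}\|\le1,\qquad \max_\ell\|W_\ell(0)\|\le\alpha\le1,
$$

and we put $\kappa=\|\Sigma_{xx}^{-1/2}\|$. Time averages are written $\langle f\rangle_t=\frac1t\int_0^tf(s)\,ds$.

For whitened inputs and orthogonal feedback, the scalar reduction of Girotti et al. (2021) applies to every target. It gives our benchmark.

**Proposition 1.** *Let $\Sigma_{xx}=I$ and $\alpha=0$, let all layers have the same size, and let every $B_\ell$ be orthogonal. Put $\gamma=2^L-1$. If $T=U\operatorname{diag}(\sigma_i)V^\top$, then $P(t)=U\operatorname{diag}(p_i(t))V^\top$, where*

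$$
0\le p_i(t)\le 2^L(\sigma_it/2)^\gamma,\qquad 0\le\sigma_i-p_i(t)\le\sigma_i\,e^{-\gamma(\sigma_it/2-1)} .
$$

At large depth, component $i$ is therefore learned abruptly at time $2/\sigma_i$, and the network moves through the truncated SVDs of $T$. The proof is in Appendix A.1.

## 3 Deep networks with arbitrary feedback

In general there is no scalar reduction. We use two matrix identities in its place.

**Proposition 2.** *Let $D_\ell=W_\ell(0)W_\ell(0)^\top$. Along (2),*

$$
W_LW_L^\top+\int_0^t\big(EE^\top+PP^\top\big)\,ds=t\,TT^\top+D_L, \tag{3}
$$

*and for $\ell<L$,*

$$
W_\ell W_\ell^\top=D_\ell+B_\ell\big(W_{\ell+1}-W_{\ell+1}(0)\big)+\big(W_{\ell+1}-W_{\ell+1}(0)\big)^\top B_\ell^\top. \tag{4}
$$

*Proof.* We have $\frac d{dt}W_LW_L^\top=EP^\top+PE^\top=TT^\top-EE^\top-PP^\top$. We also have $B_\ell\dot W_{\ell+1}=M_\ell EH_\ell^\top=\dot W_\ell W_\ell^\top$. Add the transpose to the second relation and integrate both. ∎

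Identity (4) is the known conservation law of FA (Lillicrap et al., 2016; Baldi et al., 2018). Identity (3) is a matrix form of the energy balance for the least-mean-squares rule (cf. Hassibi et al., 1996).

Let $\beta_\ell=5\max\{1,\|B_\ell\|\}$ for $\ell<L$, let $\beta_L=5$, and let $\beta_*=\max_\ell\beta_\ell$. Set

$$
g_\ell=g_\ell(t)=\beta_*\,\beta_1\cdots\beta_\ell\,(1+t)^{2^{\ell-L}},\qquad 0\le\ell\le L. \tag{5}
$$

Lemma 9 shows that the flow is global and that $\|H_\ell\|\le g_\ell$ on $[0,t]$.

**Theorem 3 (order of learning).** *Let $\alpha=0$ and $1\le k\le\operatorname{rank}(M_1T)$. Let $\Pi_k$ be the orthogonal projector onto $k$ leading right singular vectors of $M_1T$. For every $t>0$,*

$$
\big\langle\|T^+P-\Pi_k\|_F^2\big\rangle_t\le44\,o\left[\Big(\frac{\kappa g_1}{t\,\sigma_k(M_1T)}\Big)^{1/2}+g_L\prod_{\ell=1}^{L-1}\min\big\{1,\;t\,g_{\ell-1}\,\sigma_{k+1}(M_\ell T)\big\}^{\frac1{k+1}}\right]. \tag{6}
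$$

*Moreover $P=TT^+P$, so the same bound holds for $\langle\|P-T\Pi_k\|_F^2\rangle_t$.*

The matrix $T\Pi_k$ is the least-squares fit on $k$ input features. The left side of (6) is a relative error, so it detects whether even a very small component has been learned.

The first term in (6) tends to zero as $t\to\infty$. For fixed $t$ and bounded feedback, the second tends to zero with $\sigma_{k+1}(M_1T)$. So if the singular values of $M_1T$ are sufficiently separated, the network visits $T\Pi_1,T\Pi_2,\dots$ in turn. This has three consequences.

- **Regularization.** Fix any feedback with $M_1$ injective, and let the singular values of $T$ separate. Then $\Pi_k$ approaches the principal projector of $T$, so the dominant components come first.
- **Anti-regularization.** Fix $T=U\operatorname{diag}(\sigma_i)V^\top$. Take $B_1=\operatorname{diag}(b_i)U^\top$ with well-separated $b_i\in(0,1]$, and let the other $B_\ell$ be identities. The components are learned in decreasing order of $b_i$. Every order therefore occurs from zero initialization.
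- **Large depth.** Suppose that $o,\kappa,\beta_*$ stay bounded, that $\|M_{\ell+1}e\|\le O(1)\|M_\ell e\|$ for all vectors $e$, and that $t\le e^{O(L)}$. Then (6) is small when $1/\sigma_k(M_1T)\ll t\le e^{-C\sqrt L}/\sigma_{k+1}(M_1T)$, for a large constant $C$. Indeed, the first $\lfloor\sqrt L\rfloor$ factors of the product then outweigh $g_L=e^{O(L)}$.

The proof, in Appendix A, has three steps. First, (4) keeps the first layer small, so the average error must be small in directions where the feedback is strong. Second, the weak directions stay small in many layers at once, which bounds the numerical rank of $P$. Third, these two facts nearly force equality in the inequality that follows from (3), and this determines $P$.

## 4 Implicit regularization under random feedback

In this section all hidden widths equal $h\ge o$, and the entries of the $B_\ell$ are independent $\mathcal N(0,1/h)$. This is the usual scaling, for which $\mathbb E[M_\ell^\top M_\ell]=I$.

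Let $q_1,\dots,q_o$ be the right singular vectors of $M_1$, ordered by decreasing singular value. Up to signs, they form a uniformly random orthonormal basis. Define

$$
\widehat\Pi_k=\text{the orthogonal projector onto }\operatorname{span}\{T^\top q_1,\dots,T^\top q_k\},\qquad \widehat T_k=T\widehat\Pi_k .
$$

The matrix $\widehat T_k$ has the law of the randomized SVD of $T$ with $k$ Gaussian test vectors, without oversampling or power iterations (Halko et al., 2011).

### 4.1 The whole trajectory

Set

$$
k(t)=\min\Big\{o,\ \big\lfloor h\,\big(1-t^{-2/(L-1)}\big)_+\big\rfloor\Big\}.
$$

**Theorem 4 (FA follows the randomized SVD).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le\frac12$ and $\rho=h/o$, and suppose that*

$$
L\ge C\rho^2\varepsilon^{-3}\log^2(1/\varepsilon),\qquad \alpha\le\exp\big(-C\rho\,\varepsilon^{-2}\log^2(1/\varepsilon)\big).
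$$

*Fix any data with $\kappa\le e^{\sqrt L}$. With probability at least $1-10/L$ over the feedback,*

$$
\big\langle\|P-\widehat T_{k(t)}\|_F^2\big\rangle_t\le80\lceil\varepsilon o\rceil \tag{7}
$$

*for every initialization with $\max_\ell\|W_\ell(0)\|\le\alpha$ and every positive $t\ge\alpha$.*

In (7), the matrix $\widehat T_{k(t)}$ is held fixed while the squared error is averaged over $[0,t]$. The natural scale of this error is $o$, since $\|T\|_F^2\le o$. The proof is in Appendix B.2.

The target is arbitrary, and it needs no spectral gap. The bound on $\alpha$ does not shrink with the depth, and the initialization may depend on both the data and the feedback. Thus no choice of small initial weights changes the trajectory at this resolution.

**Corollary 5 (power-law learning curve).** *In Theorem 4, let $h=o$ and $TT^\top=I$, as for a whitened autoencoder. Then, uniformly in $t\ge1$,*

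$$
\tfrac1o\big\langle\|E\|_F^2\big\rangle_t=t^{-2/(L-1)}+O\big(\sqrt{\varepsilon+1/o}\,\big).
$$

*Proof.* Here $\|T-\widehat T_k\|_F^2=o-k$. Combine (7) with the triangle inequality in $L^2([0,t])$. ∎

For large $L$ and $o$, halving this averaged loss takes time about $2^{L/2}$ on a logarithmic scale. With orthogonal feedback, the same autoencoder is learned at time about $2$.

### 4.2 The individual plateaus

In fixed dimension we can resolve each step. Let

$$
\mu_k=\tfrac12\,\mathbb E\log\big(\chi^2_{h-k+1}/h\big),\qquad 1\le k\le o,
$$

be the Lyapunov exponents of the feedback (Newman, 1986). Put $\mu_0=0$ and $\mu_{o+1}=-\infty$. The sequence $\mu_k$ is strictly decreasing.

**Theorem 6 (staircase).** *Fix $d,o,h$ and the data. Let $0\le k\le o$ and $-\mu_k<u<-\mu_{k+1}$. There are $\alpha_0,c>0$ such that, with probability tending to one as $L\to\infty$, every initialization with $\max_\ell\|W_\ell(0)\|\le\alpha_0$ satisfies*

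$$
\big\langle\|P-\widehat T_k\|_F^2\big\rangle_t\le e^{-cL}\qquad\text{at }t=e^{uL}.
$$

The proof is in Appendix B.3. To leading exponential order, the transition times $e^{-\mu_kL}$ do not depend on the data.

For example, let $T=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1>\sigma_2>0$. The first feature learned is $(\sigma_1\cos\phi,\sigma_2\sin\phi)$, with $\phi$ uniform. With probability $\frac2\pi\arctan(\sigma_2/\sigma_1)$, the first plateau contains a larger fraction of the minor component than of the major one. Anti-regularization thus occurs with ordinary random feedback and zero initial weights.

## 5 Discrete dynamics

The forward Euler scheme for (2) is

$$
W_\ell^{(j+1)}=W_\ell^{(j)}+\eta\,M_\ell E^{(j)}\big(H_{\ell-1}^{(j)}\big)^\top .
$$

We interpolate it by $W_\ell(s)=W_\ell^{(\lfloor s/\eta\rfloor)}$.

**Theorem 7.** *Under the hypotheses of Theorem 4, suppose that $\max_\ell\|W_\ell^{(0)}\|\le\alpha/2$ and $0<\eta\le\alpha^2\varepsilon^{44L}$. With probability at least $1-10/L$, the iterates satisfy (7) at every multiple $t$ of $\eta$ in $[\alpha,\varepsilon^{-L}]$.*

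The proof is in Appendix C. This interval covers training up to the stated accuracy, because $k(\varepsilon^{-L})\ge o-\lceil\varepsilon o\rceil$. The step-size condition of Girotti et al. (2021) for their scalar scheme is also exponentially small in $L$.

## 6 An application: early stopping in low-rank regression

Let $d=o=h$. We observe $y_i=Sx_i+\xi_i$ for $i\le n$, where $\frac1n\sum_ix_ix_i^\top=I$ and the $\xi_i\sim\mathcal N(0,\varsigma^2I)$ are independent. Training on this sample gives

$$
T=S+\nu Z,\qquad \nu^2=\varsigma^2d/n,
$$

where $Z$ has independent $\mathcal N(0,1/d)$ entries. Let $S=\frac12UV^\top$, where $U,V\in\mathbb R^{d\times r}$ have orthonormal columns. We measure the error near time $t$ by

$$
\mathcal R(t)=\frac2t\int_{t/2}^t\|P(s)-S\|_F^2\,ds .
$$

Least squares has error about $\nu^2d$. The minimax order over rank-$r$ signals is $\nu^2r$ (see Rohde and Tsybakov, 2011).

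**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Fix $0<\varphi\le1/25$ and $0<\nu\le\varphi^{1/4}/100$, and let $r=\lceil\varphi d\rceil$ and $\alpha=0$. For all $L\ge L_0(\varphi,\nu)$ and $d\ge d_0(\varphi,\nu)$, each of the following holds with probability at least $0.9$.*

1. *With Gaussian feedback independent of the noise,*
$$c\,\nu^2\sqrt{rd}\ \le\ \inf_{t>0}\mathcal R(t)\ \le\ C\,\nu^2\sqrt{rd}.$$
2. *With orthogonal feedback, $\mathcal R(20)\le C\nu^2r$.*

The proof is in Appendix D. The lower bound holds even if $t$ is chosen with knowledge of $S$. Gaussian feedback achieves the geometric mean of the optimal and the unregularized errors. It loses a factor of order $\sqrt{d/r}$ against orthogonal feedback in the same network.

## 7 Final discussions and insights

FA learns incrementally without any alignment between feedback and data, but it sorts the components of $M_1T$. At large depth, a product of Gaussian matrices is so ill-conditioned that it dominates this ordering. The network then keeps a low-rank bias while selecting its features by a random sketch. This gives a provable mechanism for rank collapse in linear networks, and a statistical reason to prefer orthogonal feedback.

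The results have limits. They control mean squares over time, so they allow brief excursions from the plateaus. The constants are not optimized, and the resulting depth thresholds are large. The condition $L\gg(h/o)^2$ may not be sharp, since the feedback spectrum already spreads when $L\gg h/o$. That intermediate regime remains open, as do large initializations and nonlinear networks.

## Appendix A. Arbitrary feedback

We drop the subscript $t$ from averages and write $(X,Y)=\operatorname{tr}(X^\top Y)$.

### A.1 Proof of Proposition 1

Substitute $W_1=M_1U\Theta_1V^\top$ and $W_\ell=M_\ell U\Theta_\ell U^\top M_{\ell-1}^\top$ for $\ell\ge2$, with diagonal $\Theta_\ell$. For each singular value $\sigma$, equation (2) becomes

$$
\dot\theta_\ell=(\sigma-p)\,\theta_1\cdots\theta_{\ell-1},\qquad p=\theta_1\cdots\theta_L .
$$

Hence $\theta_{\ell+1}=\theta_\ell^2/2$. With $z=\theta_1/2$ we get $p=2^Lz^\gamma$ and $\dot z=(\sigma-p)/2$. It follows that $0\le p\le\sigma$ and $z\le\sigma t/2$, which is the first bound.

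For $\sigma>0$, put $z_*=(2^{-L}\sigma)^{1/\gamma}\le1$ and $v=z/z_*$. Then $p=\sigma v^\gamma$ and $\dot v\ge\frac\sigma2(1-v^\gamma)$. Therefore

$$
\frac{\sigma t}2\le\int_0^{v(t)}\frac{dv}{1-v^\gamma}\le1+\int_0^{v(t)}\frac{v^{\gamma-1}\,dv}{1-v^\gamma}=1-\frac1\gamma\log\big(1-v(t)^\gamma\big),
$$

which is the second bound. ∎

### A.2 Growth and rank

**Lemma 9.** *The solution of (2) exists for all $t\ge0$. Let $w_\ell=\max\{1,\sup_{s\le t}\|W_\ell(s)\|\}$. Then $w_L\le\sqrt{1+t}$ and $w_1\cdots w_\ell\le g_\ell$ for all $\ell$. Moreover,*

$$
\|M_1\langle E\rangle\|\le 2\kappa g_1/t. \tag{8}
$$

*Proof.* On any interval of existence, (3) gives $w_L^2\le1+t$. Identity (4) gives

$$
w_\ell^2\le1+2\|B_\ell\|(w_{\ell+1}+1)\le\beta_\ell w_{\ell+1}.
$$

By downward induction, $w_\ell\le\beta_*(1+t)^{2^{\ell-L-1}}$. This excludes blow-up.

For $\ell<L$, multiply the inequalities $w_i^2\le\beta_iw_{i+1}$ over $i\le\ell$ and cancel common factors. This gives $w_1\cdots w_\ell\le\beta_1\cdots\beta_\ell\,w_{\ell+1}\le g_\ell$. The case $\ell=L$ follows from $\sqrt{1+t}\,g_{L-1}\le g_L$.

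Finally, $W_1(t)-W_1(0)=tM_1\langle E\rangle\Sigma_{xx}^{1/2}$, which gives (8). ∎

**Lemma 10.** *Let $\Gamma=(TT^\top+\alpha^2t^{-1}I)^{1/2}$. For $s\le t$ and integers $j\ge0$ and $p\ge1$,*

$$
\sigma_{j+p}(P(s))\le g_L\prod_{\ell=1}^{L-1}\min\big\{1,\ \alpha+t\,g_{\ell-1}\,\sigma_{j+1}(M_\ell\Gamma)\big\}^{\frac p{j+p}} .
$$

*If $\alpha=0$, then $\sigma_{j+1}(M_\ell\Gamma)=\sigma_{j+1}(M_\ell T)$, and the bound also holds for $\sigma_{j+p}(T^+P(s))$.*

*Proof.* By (3), $\int_0^sEE^\top\preceq t\Gamma^2$. Let $X=W_\ell(s)-W_\ell(0)=M_\ell\int_0^sEH_{\ell-1}^\top$. Cauchy–Schwarz and Lemma 9 give, for every vector $v$,

$$
\|X^\top v\|\le t\,g_{\ell-1}\|\Gamma M_\ell^\top v\| .
$$

Hence $\sigma_{j+1}(W_\ell(s))\le\alpha+tg_{\ell-1}\sigma_{j+1}(M_\ell\Gamma)$. Since $w_\ell\ge1$, we also have

$$
\prod_{i\le j+p}\sigma_i(W_\ell)\le w_\ell^{\,j+p}\min\{1,\sigma_{j+1}(W_\ell)\}^p .
$$

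The product of the $j+p$ largest singular values is the norm of an exterior power, so it is submultiplicative. Thus

$$
\sigma_{j+p}(P)^{j+p}\le\big(\|W_L\|\,w_1\cdots w_{L-1}\big)^{j+p}\prod_{\ell<L}\min\{1,\sigma_{j+1}(W_\ell)\}^p .
$$

The quantity in parentheses is at most $\sqrt{1+t}\,g_{L-1}\le g_L$, which proves the bound.

If $\alpha=0$, conjugating (3) by $T^+$ gives $\|T^+W_L\|\le\sqrt t$. The same argument then applies with $T^+W_L$ in place of $W_L$. ∎

### A.3 Identifying the plateau

**Lemma 11.** *Let $T\in\mathbb R^{o\times d}$ with $\|T\|\le1$. Let $P$ be a bounded measurable path on $[0,t]$, and put $E=T-P$. Suppose that, for some $a\in[0,1]$,*

$$
\langle EE^\top+PP^\top\rangle\preceq TT^\top+aI. \tag{9}
$$

*Let $Q\in\mathbb R^{o\times k}$, with $k\ge0$, be such that $V=T^\top Q$ has orthonormal columns. Put $\Pi=VV^\top$ and $\Pi^\perp=I-\Pi$. Suppose that, for some $\delta>0$,*

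$$
\|Q^\top\langle E\rangle\|+a\|Q\|^2\le\delta^2. \tag{10}
$$

*Then $\mathcal D=\langle\|P-T\Pi\|_F^2\rangle$ satisfies the following bounds.*

1. *$\mathcal D\le\|T\Pi^\perp\|_F^2+(22\delta+a)o$.*
2. *If $\sigma_{k+p+1}(P(s))\le\delta/(1+\|Q\|)$ on $[0,t]$ for some integer $p\ge0$, then $\mathcal D\le p+(22\delta+a)o$.*

By (3), the FA flow satisfies (9) with $a=\alpha^2/t$.

*Proof.* Taking the trace of (9) shows that $\mathcal D\le6o$, so we may assume $\delta\le1$. Write $\bar E=\langle E\rangle$ and $\bar P=\langle P\rangle$. The slack in (9) is

$$
\Delta=aI+T\bar E^\top+\bar ET^\top-2\langle EE^\top\rangle\succeq0 .
$$

Both $\Delta$ and $\langle EE^\top\rangle$ have norm at most $2$. By (10),

$$
Q^\top\Delta Q+2Q^\top\langle EE^\top\rangle Q=aQ^\top Q+V^\top\bar E^\top Q+Q^\top\bar EV\preceq2\delta^2I .
$$

Both terms on the left are positive semidefinite. It follows that

$$
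\|\Delta Q\|\le2\delta,\qquad\|\langle EE^\top\rangle Q\|\le\sqrt2\,\delta,\qquad\langle\|Q^\top E\|_F\rangle\le\sqrt k\,\delta. \tag{11}
$$

Now $\bar EV=\Delta Q-aQ-T\bar E^\top Q+2\langle EE^\top\rangle Q$, so $\|\bar EV\|\le7\delta$.

The inequality $\operatorname{tr}\Delta\ge0$ reads $\langle\|P\|_F^2\rangle\le(T,\bar P)+ao/2$. Expanding $\mathcal D$ and using $k\le o$, we obtain

$$
\mathcal D\le(T\Pi^\perp,\bar P)+(TV,\bar EV)+\tfrac12ao\le(T\Pi^\perp,\bar P)+7o\delta+\tfrac12ao. \tag{12}
$$

Since $(T\Pi^\perp,T\Pi)=0$, we have $(T\Pi^\perp,P)\le\frac12\|T\Pi^\perp\|_F^2+\frac12\|P-T\Pi\|_F^2$. Averaging this and inserting it in (12) proves part 1.

For part 2, fix $s$. Choose an orthogonal projector $J$ of rank at most $k+p$ with $\|P(I-J)\|\le\delta/(1+\|Q\|)$. Put $\zeta=\|\Pi(I-J)\|_F\le\sqrt k$. From $V^\top=Q^\top E+Q^\top P$ we get

$$
\zeta\le\|Q^\top E\|_F+\sqrt k\,\delta .
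$$

We also have $\|\Pi^\perp J\|_F^2=\operatorname{tr}J-(k-\zeta^2)\le p+\zeta^2$. Therefore

$$
\begin{aligned}
(T\Pi^\perp,P)&=\big(T\Pi^\perp,P(I-J)\big)+\big(T\Pi^\perp J,P-T\Pi\big)-\big(T\Pi^\perp,T\Pi(I-J)\big)\\
&\le o\delta+\tfrac12(p+\zeta^2)+\tfrac12\|P-T\Pi\|_F^2+\sqrt o\,\zeta\\
&\le o\delta+\tfrac12p+\tfrac12\|P-T\Pi\|_F^2+\tfrac32\sqrt o\,\big(\|Q^\top E\|_F+\sqrt k\,\delta\big).
\end{aligned}
$$

Averaging and using (11) gives $(T\Pi^\perp,\bar P)\le4o\delta+\frac12p+\frac12\mathcal D$. Together with (12), this proves part 2. ∎

### A.4 Proof of Theorem 3

Since $\alpha=0$, identity (3) shows that the ranges of $E$ and $P$ lie in the range of $T$. Thus $TT^+E=E$ and $TT^+P=P$.

Let the columns of $V_T$ be an orthonormal basis of the row space of $T$. Put

$$
\tilde T=V_T^\top,\qquad\tilde P=V_T^\top T^+P,\qquad\tilde E=\tilde T-\tilde P=V_T^\top T^+E .
$$

These matrices have at most $o$ rows. Conjugating (3) by $V_T^\top T^+$ shows that they satisfy (9) with $a=0$.

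Let $U_k,\Lambda_k,V_k$ be the leading $k$ singular triplets of $M_1T$, so that $V_k^\top=\Lambda_k^{-1}U_k^\top M_1T$. Take $Q=V_T^\top V_k$. Then $\tilde T^\top Q=V_k$, $\|Q\|=1$, and

$$
Q^\top\tilde E=V_k^\top T^+E=\Lambda_k^{-1}U_k^\top M_1E .
$$

Let $\delta$ be twice the bracket in (6). By (8), condition (10) holds. Lemma 10 with $j=k$ and $p=1$ gives $\sigma_{k+1}(\tilde P)\le\delta/2$. Part 2 of Lemma 11 with $p=0$ now gives (6), because $\|\tilde P-\tilde T\Pi_k\|_F=\|T^+P-\Pi_k\|_F$. ∎

## Appendix B. Random feedback

We use two classical facts about an $m\times k$ matrix $G$ with independent standard Gaussian entries, where $m\ge k$.

- $\mathbb E\|G\|\le\sqrt m+\sqrt k$. With probability at least $1-2e^{-v^2/2}$, all $k$ singular values of $G$ are within $\sqrt k+v$ of $\sqrt m$ (Davidson and Szarek, 2001, Theorem II.13).
- If $m\ge k+2$, then $\mathbb E(G^\top G)^{-1}=I/(m-k-1)$. This is the mean of the inverse Wishart law.

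### B.1 Two random matrix lemmas

**Lemma 12.** *Let $N=L-\ell\ge1$. Then*

$$
\mathbb E\sum_{i>k}\sigma_i(M_\ell)^2\le o\Big(1-\frac kh\Big)^N\qquad(0\le k<o),
$$

$$
\mathbb E\sum_{i\le k}\sigma_i(M_\ell)^{-2}\le o\Big(1-\frac{k+1}h\Big)^{-N}\qquad(1\le k\le o-2).
$$

*Proof.* Perform successive QR factorizations, starting from the rightmost factor. By rotational invariance, $M_\ell$ has the singular values of $R=R_1\cdots R_N$. Here the $R_i$ are independent copies of the upper triangular factor of an $h\times o$ matrix with $\mathcal N(0,1/h)$ entries.

Split each $R_i$ into blocks after index $k$. The matrices $h(R_i^{11})^\top R_i^{11}$ and $h(R_i^{22})^\top R_i^{22}$ are Wishart, with $h$ and $h-k$ degrees of freedom respectively. Hence

$$
\mathbb E\big[(R_i^{22})^\top R_i^{22}\big]=\tfrac{h-k}hI,\qquad \mathbb E\big[\big((R_i^{11})^\top R_i^{11}\big)^{-1}\big]=\tfrac h{h-k-1}I .
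$$

The diagonal blocks of $R$ are the products of those of the $R_i$. Setting the first $k$ rows of $R$ to zero is a change of rank at most $k$, so $\sum_{i>k}\sigma_i(R)^2\le\|R^{22}\|_F^2$. Also $\sigma_i(R)\ge\sigma_i(R^{11})$, so $\sum_{i\le k}\sigma_i(R)^{-2}\le\|(R^{11})^{-1}\|_F^2$. Take expectations one factor at a time. ∎

The next lemma handles singular and ill-conditioned targets. It says that a sketch has many weak directions only if it already captures almost all of $T$.

**Lemma 13.** *Let $\Omega\in\mathbb R^{k\times o}$, with $k\le o$, have independent $\mathcal N(0,1/o)$ entries. Let $\Pi$ project onto the right singular vectors of $\Omega T$ with singular value at least $\theta>0$, and let $k'=\operatorname{rank}\Pi$. With probability at least $1-4\theta\varepsilon^{-3/2}$,*

$$
k-k'\le\varepsilon o\qquad\text{or}\qquad\|T\Pi^\perp\|_F^2\le\varepsilon o. \tag{13}
$$

*Proof.* Let $Y=\Omega T$ have rows $z_i^\top$. Put $G_i=\theta^2(Y^\top Y-z_iz_i^\top+\theta^2I)^{-1}$. This matrix is independent of $z_i$, and $G_i\succeq\frac12\Pi^\perp$. The Schur complement formula gives

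$$
\frac{k-k'}2\le\theta^2\operatorname{tr}(YY^\top+\theta^2I)^{-1}=\sum_{i\le k}\frac{\theta^2}{\theta^2+\xi_i},\qquad\xi_i=z_i^\top G_iz_i .
$$

Given $G_i$, the variable $\xi_i$ is a nonnegative combination of independent $\chi_1^2$ variables, with mean $m_i=\operatorname{tr}(TG_iT^\top)/o$. Its Laplace transform at $v\ge0$ is therefore at most $(1+2vm_i)^{-1/2}$. If $m_i\ge\varepsilon/2$, this yields

$$
\mathbb E\Big[\frac{\theta^2}{\theta^2+\xi_i}\,\Big|\,G_i\Big]=\int_0^\infty e^{-v}\,\mathbb E\big[e^{-v\xi_i/\theta^2}\mid G_i\big]\,dv\le\theta\sqrt{\pi/\varepsilon}.
$$

On the event $\mathcal A=\{\|T\Pi^\perp\|_F^2>\varepsilon o\}$, every $m_i$ is at least $\varepsilon/2$. Bounding $\mathbf 1_{\mathcal A}$ by $\mathbf 1_{\{m_i\ge\varepsilon/2\}}$ in the $i$th term gives $\mathbb E[(k-k')\mathbf 1_{\mathcal A}]\le2k\theta\sqrt{\pi/\varepsilon}$. Markov's inequality finishes the proof. ∎

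### B.2 Proof of Theorem 4

Put

$$
p=\lceil\varepsilon o\rceil,\qquad\lambda=\log(1/\varepsilon),\qquad x=\varepsilon L/\rho,\qquad y=C\rho\lambda^2/\varepsilon^2 .
$$

The hypotheses give $\alpha\le e^{-y}$, $x\ge y$ and $x\ge\lambda\sqrt{CL}$. We take $C$ large. Then $L$ is large, $\alpha\le\varepsilon$ and $\varepsilon^{-3}\le L$. Also $\kappa$, and each fixed power of $L$ that appears below, is at most $e^{x/100}$.

For $0\le k<h$, let $\tau_k=(1-k/h)^{-(L-1)/2}$. If also $1\le k\le o$, then $k(t)\ge k$ exactly when $t\ge\tau_k$. Since $p/h\ge\varepsilon/\rho$ and $h\ge o$, we have

$$
\tau_{k+p}\ge e^{x/4}\tau_k\quad\text{if }k+p<h, \tag{14}
$$

$$
1-k/h\ge\varepsilon\quad\text{and}\quad\tau_k\le\varepsilon^{-L/2}\quad\text{if }k\le o-p. \tag{15}
$$

**Step 1: a good event.** In this step $k$ ranges over the multiples of $p$ in $[0,o]$. There are at most $L$ of them. We have

$$
p\,\sigma_{k+p}^2\le\sum_{i>k}\sigma_i^2,\qquad p\,\sigma_k^{-2}\le\sum_{i\le k+p-1}\sigma_i^{-2}.
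$$

Apply Lemma 12, Markov's inequality with factor $L^3$, and (15). Outside an event of probability $2/L$,

$$
\sigma_{k+p}(M_\ell)\le L^2\varepsilon^{-\ell}/\tau_k\qquad(k+p\le o,\ \ell<L), \tag{16}
$$

$$
\sigma_k(M_1)\ge L^{-2}/\tau_{k+p}\qquad(k\ge p,\ k+p<o). \tag{17}
$$

The $\beta_\ell$ are independent, and $\mathbb E\beta_\ell\le15$. Outside an event of probability $2/L$, we therefore have $\beta_*\le15L^2$ and $\beta_1\cdots\beta_\ell\le15^\ell L^2$ for all $\ell$. This gives

$$
g_\ell(t)\le15^{\ell+1}L^4(1+t)^{2^{\ell-L}}. \tag{18}
$$

In particular,

$$
g_\ell(t)\le2L^5\,15^{\ell+1}\quad(\ell\le L/2,\ t\le\varepsilon^{-L/2}),\qquad g_L(t)\le\varepsilon^{-7L}\quad(t\le\varepsilon^{-L}). \tag{19}
$$

The law of $M_1$ is invariant under orthogonal maps on the right, and its singular values are almost surely distinct. With independent random signs, $[q_1\cdots q_o]$ is thus Haar distributed. Multiply it on the right by an independent copy of the triangular factor of an $o\times o$ matrix with $\mathcal N(0,1/o)$ entries, and call the result $\Omega^\top$.

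Then $\Omega$ has independent $\mathcal N(0,1/o)$ entries. Its first $k$ rows, denoted $\Omega_k$, have the same span as $q_1,\dots,q_k$. Outside an event of probability $6/L$, we have $\|\Omega\|\le L$, and (13) holds for every $\Omega_k$ with $\theta=L^{-4}$.

The total failure probability is at most $10/L$. The rest of the proof is deterministic. Fix an initialization and a time $t$, and put $K=k(t)$ and $a=\alpha^2/t\le\varepsilon$.

**Step 2: the strong directions have been fitted.** Let $k$ be the largest multiple of $p$ not exceeding $(K-3p)_+$. Then $K-4p<k\le K$. Take $\Pi$ and $k'$ from Lemma 13 applied to $\Omega_k$.

Let $U',\Lambda',V'$ be the corresponding singular triplets of $\Omega_kT$, and set $Q^\top=\Lambda'^{-1}U'^\top\Omega_k$. Then $T^\top Q=V'$ and $\|Q\|\le L^5$. The columns of $Q$ lie in the span of $q_1,\dots,q_k$.

We claim that (10) holds with $\delta=\varepsilon$. This is trivial if $k=0$. Otherwise $k+2p\le K-p\le o-p$, so $t\ge\tau_{k+2p}\ge e^{x/4}$. The function $g_1(t)/t$ is decreasing. By (8), (14), (15), (17) and (19),

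$$
\|Q^\top\langle E\rangle\|\le\frac{\|Q\|}{\sigma_k(M_1)}\cdot\frac{2\kappa g_1(t)}t\le L^7\tau_{k+p}\cdot\frac{900\,\kappa L^5}{\tau_{k+2p}}\le900\,\kappa L^{12}e^{-x/4}.
$$

Also $a\|Q\|^2\le L^{10}e^{-x/4}$. The sum of these two bounds is at most $\varepsilon^2$, which proves the claim.

**Step 3: the rank is small.** Let $j$ be the smallest multiple of $p$ with $j\ge K+2p$. We claim that

$$
\sigma_{j+2p}(P(s))\le\varepsilon/(1+L^5)\qquad\text{for all }s\le t. \tag{20}
$$

This is trivial if $j+2p>o$. Otherwise,

$$
t<\tau_{K+1}\le\tau_{j-p}\le e^{-x/4}\tau_j\le\varepsilon^{-L/2}.
$$

Let $m=\lfloor x/(80\lambda)\rfloor$, so that $x/(160\lambda)\le m\le L/2$. We have $\|\Gamma\|\le\sqrt2$ and $15/\varepsilon\le e^{5\lambda}$. For $\ell\le m$, the bounds (16) and (19) give

$$
t\,g_{\ell-1}\,\sigma_{j+p+1}(M_\ell\Gamma)\le3L^7(15/\varepsilon)^\ell e^{-x/4}\le e^{-x/8}.
$$

Now $\alpha+e^{-x/8}\le e^{-y/16}$ and $p/(j+2p)\ge\varepsilon$. Apply Lemma 10 with $j+p$ in place of $j$, keeping only the first $m$ factors:

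$$
\sigma_{j+2p}(P(s))\le\exp\Big(7\lambda L-\frac{\varepsilon my}{16}\Big)\le\exp\Big(7\lambda L-\frac{C\lambda L}{2560}\Big)\le\varepsilon^L .
$$

This proves (20).

**Step 4: conclusion.** We have $j+2p<k+9p$. In the first case of (13), $j+2p\le k'+10p$, so part 2 of Lemma 11 applies with $10p$ in place of $p$. In the second case, part 1 applies. Either way,

$$
\langle\|P-T\Pi\|_F^2\rangle\le33p .
$$

The range of $\Pi$ lies in that of $\widehat\Pi_K$, so $\widehat\Pi_K-\Pi$ is a projector dominated by $\Pi^\perp$. In the first case its rank is at most $K-k'\le5p$. In the second, $\|T\Pi^\perp\|_F^2\le p$. Hence $\|\widehat T_K-T\Pi\|_F^2\le5p$ in both cases, and

$$
\langle\|P-\widehat T_K\|_F^2\rangle\le2(33p+5p)\le80p .\qquad∎
$$

### B.3 Proof of Theorem 6

Constants in this proof may depend on the dimensions, the data and $u$. Realize the $M_\ell$ as the terms $N=L-\ell$ of a single sequence of Gaussian products with $N$ factors.

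The Gram determinant of any fixed $i$ columns of this product is a product of $N$ independent copies of $\prod_{j\le i}(\chi^2_{h-j+1}/h)$. The sum of these determinants lies between $(\sigma_1\cdots\sigma_i)^2$ and $\binom oi(\sigma_1\cdots\sigma_i)^2$. By the strong law of large numbers, $N^{-1}\log\sigma_i\to\mu_i$ almost surely.

So for every $\omega>0$, with probability tending to one, (18) holds and

$$
|\log\sigma_i(M_\ell)-\mu_i(L-\ell)|\le\omega L\qquad(i\le o,\ \ell\le L/2). \tag{21}
$$

We fix $\omega$ small in terms of the distances from $u$ to $-\mu_k$ and $-\mu_{k+1}$.

The matrix $[q_1\cdots q_k]^\top T$ almost surely has rank $\min\{k,\operatorname{rank}T\}$, and its law does not depend on $L$. Build $Q$ from all its nonzero singular triplets, as in Step 2 above. Then $\Pi=\widehat\Pi_k$, and $\|Q\|\le L$ with probability tending to one.

We have $u>0$ and $u+\mu_k>0$. Hence $a\le e^{-uL}$, and (8), (18) and (21) give (10) with $\delta=e^{-c_1L}$ for some $c_1\in(0,\frac12)$. If $k\ge\operatorname{rank}T$, then $T\Pi^\perp=0$, and part 1 of Lemma 11 finishes the proof.

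Otherwise $Q$ has $k<o$ columns. Put $b=-(u+\mu_{k+1})>0$. By (18) and (21), for $\ell\le L/2$ and large $L$,

$$
t\,g_{\ell-1}\,\sigma_{k+1}(M_\ell\Gamma)\le e^{-bL/2+C_1\ell}.
$$

This is at most $e^{-bL/4}$ for $\ell\le c_2L$, with some $c_2>0$. Also $g_L\le e^{C_2L}$. These constants do not depend on $\alpha_0$. If $\alpha_0$ is small enough, Lemma 10 gives, for large $L$,

$$
\sigma_{k+1}(P(s))\le e^{C_2L}(2\alpha_0)^{\lfloor c_2L\rfloor/(k+1)}\le e^{-L}\qquad(s\le t).
$$

Part 2 of Lemma 11 with $p=0$ completes the proof. ∎

## Appendix C. The discrete algorithm: proof of Theorem 7

Work on the event of Step 1 in Appendix B.2, and put $F_\ell=M_\ell EH_{\ell-1}^\top$. At grid times we have $W_\ell(t)-W_\ell(0)=\int_0^tF_\ell$ exactly. One step changes $W_\ell W_\ell^\top$ by

$$
\eta\big(F_\ell W_\ell^\top+W_\ell F_\ell^\top\big)+\eta^2F_\ell F_\ell^\top .
$$

Hence (3) and (4) hold at grid times, with $D_\ell$ replaced by

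$$
D_\ell(t)=W_\ell(0)W_\ell(0)^\top+\eta\int_0^tF_\ell F_\ell^\top\,ds .
$$

The proofs of Lemmas 9 and 10 and of Theorem 4 use only these integral relations and the bounds $\|D_\ell\|\le\alpha^2$ and $\|W_\ell(0)\|\le\alpha$. It remains to check the bound on $D_\ell$, which we do by induction on the step.

It holds at time $0$. Suppose that it holds up to a grid time $s$ with $s+\eta\le\varepsilon^{-L}$. Lemma 9 and (19) give, at all steps up to time $s$,

$$
\|F_\ell\|\le\|M_\ell\|(1+g_L)g_L\le2g_L^3\le2\varepsilon^{-21L}.
$$

Therefore $\|D_\ell(s+\eta)\|\le\alpha^2/4+4\eta\,\varepsilon^{-43L}\le\alpha^2$. ∎

## Appendix D. Early stopping: proof of Theorem 8

With probability tending to one as $d\to\infty$, we have $\|Z\|\le3$ and hence $\|T\|\le1$.

**Reduction for Gaussian feedback.** Apply Theorem 4 conditionally on $Z$, with $\varepsilon=c_0\nu^2\sqrt\varphi$ for a small absolute constant $c_0$. Take $L_0\ge500$ large enough for that theorem, and take $d\ge1/\varepsilon$. Outside an event of probability $0.02$, we get for all $t>0$

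$$
\Big|\sqrt{\mathcal R(t)}-\|\widehat T_{k(t)}-S\|_F\Big|^2\le320\,\varepsilon d\le320\,c_0\nu^2\sqrt{rd}.
$$

The function $k(t)$ takes every value in $\{0,\dots,d-1\}$. So it suffices to show that $\min_{k<d}\|\widehat T_k-S\|_F^2$ lies between absolute multiples of $\nu^2\sqrt{rd}$.

Let $k_0=\lceil\sqrt{rd}\,\rceil$ and $O=[q_1\cdots q_{k_0}]$. Complete $V$ to an orthogonal matrix $[V\ V_\perp]$. The singular values of $O^\top U$ have the law of those of the first $k_0$ rows of $G(G^\top G)^{-1/2}$, where $G$ is a $d\times r$ Gaussian matrix. Also $r/d\to\varphi$ and $k_0/d\to\sqrt\varphi\le\frac15$. The Gaussian singular value bounds and the law of large numbers give, with probability tending to one,

$$
\tfrac13\varphi^{1/4}\le\sigma_r(O^\top U)\le\|O^\top U\|\le2\varphi^{1/4},\qquad\sigma_{k_0}(O^\top ZV_\perp)\ge\tfrac13,\qquad\|O^\top Z\|_F^2\ge\tfrac12k_0 .
$$

In particular, $\|O^\top T\|\le\varphi^{1/4}+3\nu\le2\varphi^{1/4}$.

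**Lower bound.** If $k\ge k_0$, then $O^\top\widehat T_k=O^\top T$. Hence

$$
\|\widehat T_k-S\|_F^2\ge\nu^2\|O^\top Z\|_F^2\ge\tfrac12\nu^2\sqrt{rd}.
$$

If $k<k_0$, then $\widehat T_k=XO^\top T$ for some matrix $X$. Multiplying $\widehat T_k-S$ on the right by $V_\perp$ and by $V$ gives the two bounds

$$
\|\widehat T_k-S\|_F\ge\tfrac13\nu\|X\|_F,\qquad\|\widehat T_k-S\|_F\ge\tfrac12\sqrt r-2\varphi^{1/4}\|X\|_F .
$$

Use the first when $\|X\|_F\ge\sqrt r/(8\varphi^{1/4})$ and the second otherwise. Since $\nu\le\varphi^{1/4}/100$ and $r\ge\varphi d$, both cases give

$$
\|\widehat T_k-S\|_F^2\ge\nu^2\sqrt{rd}/576 .
$$

**Upper bound.** Let $\Pi=\widehat\Pi_{k_0}$. Then

$$
\|\widehat T_{k_0}-S\|_F^2=\|S\Pi^\perp\|_F^2+\nu^2\|Z\Pi\|_F^2 .
$$

Given $O$, the projector $\Pi$ depends only on $O^\top Z$, which is independent of $(I-OO^\top)Z$. Thus $\mathbb E\|Z\Pi\|_F^2\le2k_0$. Outside an event of probability $0.02$, we get $\|Z\Pi\|_F^2\le100k_0$.

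Put $X=U(O^\top U)^+$, so that $XO^\top T=S+\nu XO^\top Z$. Since $O^\top T\Pi^\perp=0$,

$$
\|S\Pi^\perp\|_F^2=\nu^2\|XO^\top Z\Pi^\perp\|_F^2\le81\,\nu^2r/\sqrt\varphi\le C\nu^2\sqrt{rd}.
$$

This proves part 1.

**Orthogonal feedback.** The first $r$ singular values of $T$ are at least $0.47$, and the others are at most $3\nu\le0.03$. Let $T_r$ be the rank-$r$ truncated SVD of $T$. For $10\le s\le20$, Proposition 1 gives

$$
\|P(s)-T_r\|\le\max\{2^L\,0.3^{\gamma},\ e^{-\gamma}\}\le\nu\sqrt\varphi
$$

once $L_0$ is large enough. Hence $\|P(s)-T_r\|_F^2\le\nu^2r$.

The matrix $T_r-S$ has rank at most $2r$ and norm at most $6\nu$, so $\|T_r-S\|_F^2\le72\nu^2r$. It follows that $\mathcal R(20)\le90\nu^2r$, which proves part 2. ∎
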